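# Linear Growth and Tilt Stability of Partly Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $C^2$-partly smooth function that is prox-regular at a nondegenerate critical point, Lewis and Zhang proved the equivalence of four properties: tilt stability, tilt stability on the active manifold, strong criticality, and quadratic growth. We give a short, self-contained proof whose only substantial tool is the implicit function theorem. It rests on a single inequality, expressing linear growth away from the manifold. When the function is also subdifferentially continuous, the same inequality yields their formula for the generalized Hessian.

**Key words:** partial smoothness, prox-regularity, tilt stability, quadratic growth, active manifold, generalized Hessian

## 1 Introduction

Near a nondegenerate solution, a nonsmooth optimization problem often behaves like a smooth problem on a manifold of active constraints. "Partial smoothness" [7] makes this principle precise. A theorem of Lewis and Zhang [9, Thm. 6.3] confirms it for "tilt stability" [11], the Lipschitz dependence of a local minimizer on linear perturbations. At a nondegenerate critical point of a $C^2$-partly smooth, prox-regular function, tilt stability amounts to quadratic growth, which need only be checked along the manifold.

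The proof in [9] computes the normal cone to a normal bundle, establishes the "identification" property of [6] using proximal mappings of prox-regular functions, and applies the generalized Hessian criterion of Poliquin and Rockafellar [11]. Lewis and Zhang remark that generalized Hessians can be avoided, but do not supply the argument. Later work streamlines or extends several of the steps. Quadratic growth passes from any identifiable set to the whole space [4, 8]. Tilt stability implies a uniform version of quadratic growth, by convexification and the results of [11]: see [3, Cor. 3.2]. Other second-order treatments of partial smoothness use epi-derivatives [5] or the $\mathcal U$-Hessian [10], the latter relying on [9, 11] for tilt stability.

Our starting point is the known fact that the function grows linearly away from the manifold [1, Thm. D.2], [8]. The version we need is due to Wu, Lee and Xie [13, Thm. 3.6], who use it to study error bounds, and we prove it in full in Section 3. Our contribution is to show how little else is required. The inequality survives small tilts, so it certifies directly that the point produced by the implicit function theorem on the manifold is the unique minimizer of the tilted function over a fixed ball. A one-line estimate then closes the cycle of implications. We need no identification theorem, proximal mapping, subdifferential calculus or variational principle, and no separate argument for the existence of minimizers or for the transfer of quadratic growth.

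Section 4 contains this proof. In Section 5, assuming subdifferential continuity as well, we derive from the same inequality the other main result of [9], the formula for the generalized Hessian.

## 2 Definitions and coordinates

Our notation is that of [12]. We write $\partial f$ for the limiting subdifferential of a function $f:\mathbb R^n\to\overline{\mathbb R}$, and $\delta_{\mathcal M}$ for the indicator function of a set $\mathcal M$. A set is a *$C^2$-smooth manifold* around one of its points if it is locally the zero set of a $C^2$ map with surjective derivative there. The following definitions are those used in [9].

**Definition 2.1.** A point $\bar x$ where $f$ is finite is a *tilt stable local minimizer* of $f$ if, for some radius $\rho>0$, the mapping
$$S(v)=\operatorname*{argmin}_{|x-\bar x|\le\rho}\,\{f(x)-\langle v,x\rangle\}$$
is single-valued and Lipschitz near $v=0$, and $S(0)=\bar x$. We say that $f$ *grows quadratically* at $\bar x$ if some $\alpha>0$ satisfies $f(x)\ge f(\bar x)+\alpha|x-\bar x|^2$ for all $x$ near $\bar x$.

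**Definition 2.2.** Let $\mathcal M$ be a $C^2$-smooth manifold around $\bar x$. We call $f$ *$C^2$-partly smooth* at $\bar x$ relative to $\mathcal M$ when:

1. on $\mathcal M$ near $\bar x$, it agrees with a $C^2$ function;
2. it is subdifferentially regular, with nonempty subdifferential, at all points of $\mathcal M$ near $\bar x$;
3. the affine span of $\partial f(\bar x)$ is a translate of the normal space $N_{\mathcal M}(\bar x)$;
4. the restriction of the mapping $\partial f$ to $\mathcal M$ is continuous at $\bar x$.

If moreover $0\in\operatorname{ri}\partial f(\bar x)$ and $f+\delta_{\mathcal M}$ grows quadratically at $\bar x$, then $\bar x$ is a *strong critical point* of $f$ relative to $\mathcal M$.

From property 4 we use only inner semicontinuity: given $v\in\partial f(\bar x)$ and $y_k\to\bar x$ in $\mathcal M$, there exist subgradients $v_k\in\partial f(y_k)$, for large $k$, converging to $v$.

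**Definition 2.3.** Suppose $f$ is finite and locally lower semicontinuous at $\bar x$, with $0\in\partial f(\bar x)$. Then $f$ is *prox-regular at $\bar x$ for $0$* if there are constants $r,\epsilon>0$ such that
$$f(x)\ge f(y)+\langle v,x-y\rangle-\frac r2|x-y|^2 \tag{1}$$
whenever $v\in\partial f(y)$ and each of $|x-\bar x|$, $|y-\bar x|$, $|f(y)-f(\bar x)|$ and $|v|$ is less than $\epsilon$.

Requiring strict inequality for $x\ne y$, as in [9], only changes the constant $r$.

**Standing assumptions.** For the rest of the paper, $f$ is $C^2$-partly smooth at $\bar x$ relative to $\mathcal M$, and prox-regular at $\bar x$ for $0\in\operatorname{ri}\partial f(\bar x)$. After a translation, we may suppose $\bar x=0$ and $f(0)=0$.

We use the coordinates of [7, Thm. 6.1]. Let $T$ and $N$ be the tangent and normal spaces to $\mathcal M$ at $0$, and let $P$ be the orthogonal projection onto $T$. The derivative at $0$ of a map defining $\mathcal M$ vanishes on $T$ and is invertible on $N$. The implicit function theorem therefore provides a $C^2$ map $g$, from a neighborhood of $0$ in $T$ into $N$, with $g(0)=0$ and $\nabla g(0)=0$, such that
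$$G(u)=u+g(u)$$
parametrizes $\mathcal M$ near $0$. Thus $PG(u)=u$, and for all $x$ near $0$ we have
$$G(Px)\in\mathcal M\qquad\text{and}\qquad x-G(Px)\in N.$$
For each vector $v\in\mathbb R^n$, define a $C^2$ function on a fixed neighborhood of $0$ in $T$ by
$$\varphi_v(u)=f(G(u))-\langle v,G(u)\rangle ,$$
and set $H=\nabla^2\varphi_0(0)$, a self-adjoint operator on $T$.

## 3 Growth away from the active manifold

The first inequality below is [13, Thm. 3.6], and the proof is a sequential form of the argument given there. In the proof of the main theorem, this is the only step involving subgradients.

**Proposition 3.1 (Linear growth).** *There is a constant $c>0$ such that all points $x$ near $0$ satisfy*
$$f(x)\ge f(G(Px))+c\,|x-G(Px)|, \tag{2}$$
*and consequently, for every $v\in\mathbb R^n$,*
$$f(x)-\langle v,x\rangle\ge\varphi_v(Px)+(c-|v|)\,|x-G(Px)|. \tag{3}$$

*Proof.* The set $\partial f(0)$ has affine span $N$ and contains $0$ in its relative interior. Hence we can fix $c\in(0,\epsilon/2)$ such that $2cd\in\partial f(0)$ for every unit vector $d\in N$.

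Suppose (2) fails along a sequence $x_k\to0$, and put $y_k=G(Px_k)$. Then $x_k\neq y_k$ and $y_k\to0$ in $\mathcal M$, so $f(y_k)\to0$. After passing to a subsequence, the unit vectors $d_k=(x_k-y_k)/|x_k-y_k|\in N$ converge to some $d\in N$. Inner semicontinuity gives subgradients $v_k\in\partial f(y_k)$ converging to $2cd$. For large $k$, inequality (1) applies and shows
$$c>\frac{f(x_k)-f(y_k)}{|x_k-y_k|}\ge\langle v_k,d_k\rangle-\frac r2|x_k-y_k|\to2c,$$
a contradiction. This proves (2), and (3) follows by the Cauchy–Schwarz inequality. □

A familiar example shows the role of the relative interior.

**Example 3.2.** The convex function $f(s,t)=s^2+\max\{t,0\}$ is partly smooth at the origin relative to the $s$-axis, and grows quadratically along that axis. However, zero is an endpoint of $\partial f(0,0)=\{0\}\times[0,1]$. Since $f$ vanishes on the negative $t$-axis, inequality (2), quadratic growth and tilt stability all fail.

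## 4 Strong criticality and tilt stability

One direction of the theorem requires no structure at all. More general results appear in [3, Cor. 3.2] and [2], but a direct estimate suffices here.

**Lemma 4.1 (Tilt stability and growth).** *Any function $F:\mathbb R^n\to\overline{\mathbb R}$ having a tilt stable local minimizer at $0$ grows quadratically there.*

*Proof.* Assume $F(0)=0$, and let $S$ be the mapping of Definition 2.1 for $F$. For some $L>0$ and all small $v$, we have $|S(v)|\le L|v|$. Also $F(S(v))\ge0$, since $S(0)=0$. For $x$ near $0$, the choice $v=x/(2L)$ gives
$$F(x)\ge\langle v,x\rangle+F(S(v))-\langle v,S(v)\rangle\ge\langle v,x\rangle-L|v|^2=\frac{|x|^2}{4L}.\qquad\square$$

We can now prove the main theorem. The use of the implicit function theorem to follow a critical point along the manifold is classical, and appears for partly smooth functions in [7, Thm. 5.7].

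**Theorem 4.2 (Lewis–Zhang [9, Thm. 6.3]).** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be $C^2$-partly smooth at $\bar x$ relative to the $C^2$-smooth manifold $\mathcal M$, and prox-regular at $\bar x$ for $0\in\operatorname{ri}\partial f(\bar x)$. Then these four properties are equivalent:*

(a) *$\bar x$ is a tilt stable local minimizer of $f$;*

(b) *$\bar x$ is a tilt stable local minimizer of $f+\delta_{\mathcal M}$;*

(c) *$\bar x$ is a strong critical point of $f$ relative to $\mathcal M$;*

(d) *$f$ grows quadratically at $\bar x$.*

*Proof.* Lemma 4.1 gives (a)⇒(d) and (b)⇒(c), and (d)⇒(c) is trivial. It remains to show that (c) implies both (a) and (b).

Assuming (c), there is a constant $\alpha>0$ such that $\varphi_0(u)\ge\alpha|G(u)|^2\ge\alpha|u|^2$ for small $u\in T$. Since $\varphi_0(0)=0$, it follows that $\nabla\varphi_0(0)=0$ and that $H$ is positive definite. The implicit function theorem, applied to the $C^1$ map $(u,v)\mapsto\nabla\varphi_v(u)$, gives a $C^1$ map $v\mapsto u(v)\in T$, defined near $0$, with
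$$u(0)=0\qquad\text{and}\qquad\nabla\varphi_v(u(v))=0 .$$
Define $S(v)=G(u(v))\in\mathcal M$. This map is $C^1$, hence Lipschitz near $0$, and $S(0)=0$.

Fix $\rho\in(0,c)$ so small that (3) holds for $|x|\le\rho$, and $\nabla^2\varphi_v(u)$ is positive definite for $|u|,|v|\le\rho$. Consider any $v$ small enough that $|v|\le\rho$ and $|S(v)|\le\rho$. Then $|u(v)|\le\rho$, so by strict convexity the critical point $u(v)$ is the unique minimizer of $\varphi_v$ over $\{u\in T:|u|\le\rho\}$. If $|x|\le\rho$, then $|Px|\le\rho$, and so
$$f(x)-\langle v,x\rangle\ \ge\ \varphi_v(Px)+(c-|v|)\,|x-G(Px)|\ \ge\ \varphi_v(u(v))\ =\ f(S(v))-\langle v,S(v)\rangle .$$
Equality throughout forces $x=G(Px)$ and $Px=u(v)$, that is, $x=S(v)$. Thus $S(v)$ is the unique minimizer of $f-\langle v,\cdot\rangle$ over the ball $|x|\le\rho$, which proves (a). Since $S(v)$ lies in $\mathcal M$, it is also the unique minimizer of $f+\delta_{\mathcal M}-\langle v,\cdot\rangle$ over that ball, which proves (b). □

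## 5 The generalized Hessian mapping

The proof of the main theorem is complete. We next show that Proposition 3.1 also determines the subdifferential graph, still under the standing assumptions. The following result combines the identification and reduction results of [9, Thm. 4.10, Prop. 4.3]. Its first step resembles [13, Lem. 3.5].

**Proposition 5.1 (Local equations for subgradients).** *For all pairs $(x,v)$ near $(0,0)$,*
$$v\in\partial f(x)\ \text{ and }\ |f(x)|<\epsilon\qquad\Longleftrightarrow\qquad x=G(Px)\ \text{ and }\ \nabla\varphi_v(Px)=0 .$$

*Proof.* Write $u=Px$ and $y=G(u)$, and suppose the left-hand side holds. Inequality (1), with the roles of $x$ and $y$ exchanged, combines with (2) to give
$$\Big(c-|v|-\frac r2|x-y|\Big)|x-y|\le0 .$$
The first factor is positive for $(x,v)$ near $(0,0)$, so $x=y$. Another application of (1) shows
$$\varphi_v(u')\ge\varphi_v(u)-\frac r2|G(u')-G(u)|^2\qquad\text{for all }u'\in T\text{ near }u,$$
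whence $\nabla\varphi_v(u)=0$.

Conversely, suppose the right-hand side holds. Then $f(x)=\varphi_0(u)$ is near $0$. Since $|v|<c$, inequality (3) shows, as $x'\to x$,
$$f(x')-\langle v,x'\rangle\ge\varphi_v(Px')=\varphi_v(u)+o(|x'-x|)=f(x)-\langle v,x\rangle+o(|x'-x|).$$
Hence $v$ is a regular subgradient at $x$, and so $v\in\partial f(x)$. □

In particular, $\nabla\varphi_0(0)=0$.

**Definition 5.2.** The function $f$ is *subdifferentially continuous* at $\bar x$ for $0$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. Mordukhovich's *generalized Hessian* is the mapping
$$\partial^2f(\bar x|0)(w)=\{z:(z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,0)\}.$$
The *covariant Hessian* $\nabla^2_{\mathcal M}f(\bar x)$ is the self-adjoint operator on $T$ whose quadratic form at $w$ is the second derivative of $t\mapsto f(P_{\mathcal M}(\bar x+tw))$ at $t=0$. Here $P_{\mathcal M}$ denotes the nearest-point projection onto $\mathcal M$.

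**Theorem 5.3 (Lewis–Zhang [9, Thm. 5.3]).** *In addition to the hypotheses of Theorem 4.2, suppose that $f$ is subdifferentially continuous at $\bar x$ for $0$. Then*
$$\partial^2f(\bar x|0)(w)=\begin{cases}\nabla^2_{\mathcal M}f(\bar x)w+N_{\mathcal M}(\bar x)&\text{if }w\in T_{\mathcal M}(\bar x),\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* Subdifferential continuity makes the condition $|f(x)|<\epsilon$ in Proposition 5.1 redundant. Near $(0,0)$, therefore, $\operatorname{gph}\partial f$ is the zero set of the $C^1$ map
$$(x,v)\mapsto\big(x-G(Px),\ \nabla\varphi_0(Px)-\nabla G(Px)^*v\big)\in N\times T .$$
Its derivative at $(0,0)$ is the surjection $(x,v)\mapsto(x-Px,\ HPx-Pv)$. The normal cone to the zero set of a $C^1$ map with surjective derivative is the range of the adjoint of that derivative [12, Ex. 6.8]. Hence
$$N_{\operatorname{gph}\partial f}(0,0)=\{(a+Hw,\,-w):a\in N,\ w\in T\}.$$

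It remains to check that $H=\nabla^2_{\mathcal M}f(0)$. The projection onto a $C^2$-smooth manifold is locally $C^1$, and its derivative at $0$ is $P$. So, for $w\in T$, the curve $\gamma(t)=P_{\mathcal M}(tw)$ is $C^1$, with $\gamma(0)=0$ and $\gamma'(0)=w$. Using $f(\gamma(t))=\varphi_0(P\gamma(t))$ and $\nabla\varphi_0(0)=0$, we obtain
$$\frac{d}{dt}f(\gamma(t))=\langle\nabla\varphi_0(P\gamma(t)),P\gamma'(t)\rangle=t\langle Hw,w\rangle+o(t).$$
The second derivative at $t=0$ is thus $\langle Hw,w\rangle$, as required. □

## References

Where an arXiv identifier is given, result numbers refer to an arXiv version.

[1] D. Davis, D. Drusvyatskiy, and L. Jiang, *Subgradient methods near active manifolds: saddle point avoidance, local convergence, and asymptotic normality*, arXiv:2108.11832 (2021).

[2] A. Domínguez Corella and T. M. Lê, *On the growth of nonconvex functionals at strict local minimizers*, arXiv:2409.01833 (2024).

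[3] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267; arXiv:1204.5794.

[4] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program., 147 (2014), pp. 467–498.

[5] N. T. V. Hang and E. Sarabi, *A fresh look into variational analysis of $\mathcal C^2$-partly smooth functions*, arXiv:2411.00655 (2024).

[6] W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251–266.

[7] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[8] A. S. Lewis and T. Tian, *Identifiability, the KL property in metric spaces, and subgradient curves*, arXiv:2205.02868 (2022).

[9] A. S. Lewis and S. Zhang, *Partial smoothness, tilt stability, and generalized Hessians*, SIAM J. Optim., 23 (2013), pp. 74–94.

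[10] S. Liu, *A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions*, arXiv:2609.18683 (2026).

[11] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] H. Wu, C.-p. Lee, and Y. Xie, *Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness*, arXiv:2605.02754 (2026).
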